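# The Minimax Regret of Discounted Sequential Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequential multi-armed bandit (S-MAB), the learner pays for a sequence of actions and sees one reward after it stops. Tekin and van der Schaar introduced this model and showed that their myopic benchmark is optimal when the reward is a discounted sum. We determine the minimax regret on this class up to absolute constants, assuming rewards in $[0,1]$, known costs, and feedback whose distribution depends only on the action taken. The result covers every number of actions $A\ge2$, every discount factor in $(0,1)$, every limit on the round length and every number of rounds $n\ge A$.

When rounds are long and discounting is slow, the minimax regret is $\Theta(\min\{A^{2/5}n^{3/5},A\sqrt n\})$, although $O(\sqrt{An})$ is achievable without costs. For a fixed discount factor and rounds that allow at least $A$ steps, it is of order $\sqrt{An\min\{A,\log(2n/A)\}}$. Under hyperbolic discounting with exponentially long rounds, it rises to $\Theta(\min\{A^{1/3}n^{2/3},A\sqrt n\})$. The algorithm that matches our lower bounds is not computationally efficient.

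## 1 Introduction

A tutor presents several teaching materials before a single exam, and a physician gives several treatments before a single follow-up. Each action has a cost, and one number scores the whole sequence. Tekin and van der Schaar [16] model such tasks as S-MAB problems. They compare the learner with the *best first* (BF) benchmark, which always takes the action with the highest immediate net reward. The class on which they prove this benchmark optimal is the S-MAB with *discounted rewards*.

Their regret bound is logarithmic in the number of rounds and linear in the number of actions. It also scales with the maximum round length and with the inverse square of the smallest gap between two choices of the benchmark. Under slow discounting and long rounds, this gap is necessarily small, because a single step carries little of the reward. We ask how much can be guaranteed on the discounted class when the gap is removed from the bound.

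At first the problem looks like an ordinary bandit. There is one unknown mean per action, and the learner can sample it by repeating that action for a whole round. Without costs, this gives regret $O(\sqrt{An})$. However, the model of [16] discounts rewards and does not discount costs. An expensive action is therefore worth taking only early in a round, and a cheap one only later. Suitable costs confine each action to a short window, where it has little effect on the reward. The learner can get a stronger signal only by paying to use the action outside its window.

We determine the outcome of this tradeoff. Let $\delta\in(0,1)$ be the discount factor and $L$ the maximum round length, and define

$$
\lambda=1-\delta^L,\qquad u=(\lambda^2n/A)^{1/5},\qquad k_n=\min\{k\in\{1,2,\dots\}:k\delta^{-k}\ge u\},\qquad K=\min\{A,L,k_n\}. \tag{1}
$$

In the model of Section 3, for all $n\ge A\ge2$, the minimax regret is

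$$
\Theta\big(\sqrt{AKn}\big). \tag{2}
$$

The number $K$ counts the windows that the costs can enforce. If $L\ge1/(1-\delta)\ge A$, the regret grows like $A^{2/5}n^{3/5}$ until $n=A^6$ and like $A\sqrt n$ afterwards. This difficulty is caused by costs that the learner knows exactly.

Section 2 reviews earlier results and Section 3 fixes the model. The lower bound in (2) is proved in Section 4 and the upper bound in Section 5. Section 6 works out special cases and treats other discount sequences, and Section 7 concludes.

## 2 Related Work

The bound stated in [16, Theorem 3] is $O(LFA\Delta_{\min}^{-2}\log n)$, where $F$ is the number of feedbacks and $\Delta_{\min}$ is the smallest gap. A later version of that work [17] also gives gap-dependent bounds, with the terminal rewards of all steps revealed. Our bounds are uniform over the gaps, so they do not contradict these results. Lower bounds against greedy benchmarks are known for general set functions with semi-bandit feedback [13] and for submodular functions with bandit feedback [15]. Those constructions use interactions between actions, whereas our rewards are additive.

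The discounted S-MAB is a linear bandit in dimension $A$ with known offsets. General results for linear bandits give rates $\tilde O(A\sqrt n)$ [9] and $O(\sqrt{ALn\log A})$ [6], and Wang [18] obtains the first rate without logarithms for arbitrary compact action sets. The lower bound inherited from ordinary bandits is $\Omega(\sqrt{An})$ [4]. These results leave a gap of up to $\sqrt A$. Formula (2) closes it, and the answer can be polynomially far from both ends.

The closest lower bounds concern multitask bandits, studied by Audibert, Bubeck and Lugosi [3] and by Cohen, Hazan and Koren [8]. We follow them in hiding one good action in each of several groups. In their problem, the action set forces the learner to give every group the same weight. In an S-MAB every action is allowed at every step, so the main task is to find how many groups can be kept apart by costs alone. For this we charge informative rounds to the regret, an idea that also appears in [7]. Position-based bandits [12] and bandits with a convex objective on the play frequencies [5] differ from our problem in that they provide observations of individual actions.

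Up to logarithms, our upper bound also follows from our approximation of the benchmark (Lemma 2) and standard linear bandit methods. To match the lower bound within constants, we combine median elimination [10], a penalized log-determinant design [11], the exchange argument for exact designs [14] and a correlation-gap inequality [1]. We prove the versions that we need.

## 3 Problem Formulation

There are $n$ rounds and a set $\mathcal A$ of $A$ actions, with $n\ge A\ge2$. In each round the learner takes between $1$ and $L$ actions, with repetitions allowed, and then stops. Action $a$ has a known cost $c_a>0$. It produces a feedback from a finite set, drawn independently of the past from an unknown distribution that depends only on $a$. The learner may use this feedback to choose its next action.

After actions $a_1,\dots,a_m$ with feedbacks $f_1,\dots,f_m$, stopping reveals a reward $Y\in[0,1]$. It is drawn independently of the other rounds and has mean

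$$
\sum_{t=1}^m\beta_t\,\theta_{a_t,f_t},
$$

where the numbers $\theta_{a,f}\ge0$ are unknown. *Geometric* discounting, $\beta_t=\delta^{t-1}$, is Definition 2 of [16]. The independence of the feedback is implicit in the optimality proof given there. Several of our arguments allow any known sequence $\beta_1\ge\dots\ge\beta_L>0$.

Set

$$
H=\sum_{t=1}^L\beta_t,\qquad w_t=\beta_t/H,\qquad \mu_a=H\,\mathrm E_f[\theta_{a,f}].
$$

We call $w_t$ the *weight* of step $t$. Repeating $a$ for $L$ steps gives mean reward $\mu_a$, so $\mu_a\in[0,1]$. We fill the steps after stopping with a null action $0$, for which $\mu_0=c_0=0$. The expected net reward of any policy is then $\mathrm E\sum_{t=1}^L(w_t\mu_{a_t}-c_{a_t})$.

### 3.1 The Best First Benchmark

At step $t$ the BF benchmark takes

$$
a_t^*\in\arg\max_a\,(w_t\mu_a-c_a),
$$

where $a$ ranges over $\mathcal A$ for $t=1$ and over $\mathcal A\cup\{0\}$ afterwards. Ties are broken by a fixed order with $0$ first. Since the weights are nonincreasing, once $0$ is chosen it is chosen at all later steps. The benchmark maximizes every term of the net reward, so its value $V^*$ is optimal among all policies.

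The pseudocode in [16] ignores the cost at the first step. That convention can only lower the benchmark's value, so our upper bounds remain valid under it. Remark 1 shows that our lower bounds do too.

### 3.2 Definition of the Regret

The regret $R(n)$ is $nV^*$ minus the learner's expected total net reward. For given $A$, $L$ and discount sequence, the minimax regret is

$$
R^*(n)=\sup_{\text{costs}}\ \inf_{\text{learner}}\ \sup_{\text{instance}}R(n).
$$

The learner may therefore be tailored to the costs. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 4 A Lower Bound for the Discounted S-MAB Problem

### 4.1 Confining Actions by Costs

Fix an integer $1\le k\le A/2$ and partition the steps into consecutive nonempty *windows* $I_1,\dots,I_k$. Let $t_j$ be the last step of $I_j$, let $W_j$ be the total weight of $I_j$, and let $W=\min_jW_j$.

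Split the actions into $k$ groups, each of size at least $M=\lfloor A/k\rfloor\ge2$. All actions in group $j$ have *base mean* $m_j$ and cost $\bar c_j$, where

$$
m_j=\frac12+\frac{k-j}{4k},\qquad \bar c_k=\frac{w_L}4,\qquad \bar c_j=\bar c_{j+1}+\frac{y_j}{4k},\qquad y_j=\frac{w_{t_j}+w_{t_j+1}}2\quad(j<k).
$$

The base net reward of group $j$ at step $t$ is $g_t(j)=w_tm_j-\bar c_j$. We have $g_t(j)-g_t(j+1)=(w_t-y_j)/(4k)$, so group $i$ is best throughout $I_i$. Using group $j$ at a step $t\in I_i$ loses

$$
\mathrm{loss}_t(j)=g_t(i)-g_t(j)=\frac1{4k}\times
\begin{cases}\sum_{r=i}^{j-1}(w_t-y_r),& i\le j,\\[2pt] \sum_{r=j}^{i-1}(y_r-w_t),& i>j.\end{cases} \tag{3}
$$

Every summand is nonnegative. More precisely,

$$
w_t-y_r\ge\tfrac12(w_t-w_{t_r+1})\ \text{ if }t\le t_r,\qquad y_r-w_t\ge\tfrac12(w_{t_r}-w_t)\ \text{ if }t>t_r. \tag{4}
$$

For $t\notin I_j$, let $\mathrm{dist}_j(t)$ be the total weight of $t$ and the steps strictly between $t$ and $I_j$.

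**Definition 1.** *For $0<\Lambda\le1$, the partition is $\Lambda$-stiff if $\mathrm{loss}_t(j)\ge\Lambda w_t\,\mathrm{dist}_j(t)$ for all $j$ and all $t\notin I_j$.*

**Theorem 1.** *If there is a $\Lambda$-stiff partition into $k\le A/2$ windows with minimum weight $W$, then*

$$
R^*(n)\ge2^{-10}\min\big\{\sqrt{Akn},\ nk\Lambda W^2\big\}.
$$

*Proof.* We hide a slightly better action in a random subset of the groups. We then show that any extra information the learner collects about these actions must be paid for in regret.

*The instances.* Let

$$
\eta=\min\Big\{\frac1{64}\sqrt{\frac Mn},\ \frac{\Lambda W^2}{16}\Big\}.
$$

Draw $h_1,\dots,h_k$ independently. With probability $1/2$ set $h_j=\bot$, and otherwise let $h_j$ be uniform in group $j$. If $h_j\ne\bot$, action $h_j$ has mean $m_j+\eta/W_j$. All other actions keep their base means, so every action in $\mathcal A$ has mean in $[1/2,7/8]$. The feedback is constant, $\theta_{a,f}=\mu_a/H$, and rewards are Bernoulli. In effect, the learner chooses its whole sequence at the start of each round.

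*The regret of one sequence.* For a given sequence, define:

- $X_a$, the weight given to action $a$, and $X^{(j)}$, the weight given to group $j$;
- $P_a$, for $a$ in group $j$, the fraction of the weight of $I_j$ given to $a$;
- $Z_j$, the weight given to group $j$ outside $I_j$, and $\zeta_j=Z_j/W_j$;
- $Z_0$, the weight of the steps after stopping;
- $B$, the regret of the sequence under the base means.

Consider steps of total weight $z$ that lie on one side of $I_j$, ordered by their distance from it. The $i$th has distance at least the sum of the first $i$ weights. Hence the sum of $w_t\,\mathrm{dist}_j(t)$ over these steps is at least $z^2/2$. Adding the two sides, the misplaced steps of group $j$ lose at least $\Lambda Z_j^2/4$. An unused step $t$ loses at least $g_t(k)\ge w_t/4$. Therefore

$$
B\ge\frac\Lambda4\sum_{j=1}^kZ_j^2+\frac{Z_0}4,\qquad\text{and so}\qquad \eta\sum_{j=1}^k\zeta_j^2\le\frac B4. \tag{5}
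$$

Compare the sequence with one that uses group $j$ throughout $I_j$, choosing $h_j$ whenever it exists. We have $X_{h_j}/W_j\le P_{h_j}+\zeta_j$ and $\zeta_j\le\frac18+2\zeta_j^2$. By (5), the regret of the sequence is at least

$$
B+\eta\sum_{j:h_j\ne\bot}\Big(1-\frac{X_{h_j}}{W_j}\Big)\ \ge\ \frac B2+\eta\sum_{j:h_j\ne\bot}\Big(\frac78-P_{h_j}\Big). \tag{6}
$$

*The information in one sequence.* In every instance the mean reward lies in $[(1-Z_0)/2,\,7/8]$. Bernoulli distributions satisfy $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$. Fix all coordinates of $h$ except the $j$th. The divergences from the reward distribution under $h_j=\bot$ to those under $h_j=a$, summed over $a$ in group $j$, are then at most

$$
J_j=\frac{16\,\eta^2\,(X^{(j)})^2}{W_j^2\,(1-Z_0)}.
$$

We claim that every sequence satisfies

$$
\sum_jJ_j\le64k\eta^2+16\eta B. \tag{7}
$$

If $Z_0\le1/2$, then $J_j\le32\eta^2(1+\zeta_j)^2\le64\eta^2(1+\zeta_j^2)$, and (5) gives (7). If $Z_0>1/2$, then $B>1/8$. Since $\sum_jX^{(j)}=1-Z_0$, we get $\sum_jJ_j\le16\eta^2/W^2\le\eta\le8\eta B$.

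*Averaging.* Let a bar denote the average over the $n$ rounds, and let expectations include the draw of $h$. Within each group, $\sum_a\bar P_a\le1$. The chain rule for divergence, Pinsker's inequality and Jensen's inequality give

$$
\mathrm E[\bar P_{h_j}\mid h_j\ne\bot]\le\frac1M+\sqrt{\frac n{2M}\mathrm E[\bar J_j\mid h_j=\bot]}\le\frac12+\sqrt{\frac nM\mathrm E\bar J_j}.
$$

The last step uses $\mathrm P(h_j=\bot)=1/2$. It puts all $k$ information terms under the same distribution, so that (7) applies to their sum. Write $z=\mathrm E\bar B/(\eta k)$. By the Cauchy–Schwarz inequality and the choice of $\eta$,

$$
\frac1k\sum_j\sqrt{\frac nM\mathrm E\bar J_j}\le\sqrt{\frac{n\eta^2}M(64+16z)}\le\frac18+\frac z{64}.
$$

By (6), the expected regret per round is at least

$$
\frac{\eta k}2\Big(z+\frac78-\frac12-\frac18-\frac z{64}\Big)\ge\frac{\eta k}8.
$$

The theorem follows because $M\ge A/(2k)$. □

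**Remark 1.** For $j\ge2$, stiffness gives $\mathrm{loss}_1(j)\ge\Lambda w_1W>w_1\eta/W_j$. Thus, at step 1, every action in group 1 has a higher net reward than every action outside it. Group 1 is the most expensive group, so its actions also have higher means. The two conventions for the benchmark's first step therefore agree on these instances.

The partition with one window is trivially $1$-stiff. Hence, for every discount sequence,

$$
R^*(n)\ge2^{-10}\sqrt{An}. \tag{8}
$$

### 4.2 Regret Bound for Geometric Discounting

The definitions in (1) give $w_1=(1-\delta)/\lambda$ and

$$
n\lambda=u^{5/2}\sqrt{An}. \tag{9}
$$

**Theorem 2.** *Under geometric discounting, for all $\delta\in(0,1)$, $L\ge1$ and $n\ge A\ge2$, we have $R^*(n)\ge c\sqrt{AKn}$.*

*Proof.* If $K<4$, use (8). Otherwise let $k=\lfloor K/2\rfloor\ge K/3$.

We first show that every partition into $k$ windows is $\lambda/(8k)$-stiff. For $t'<t''$, geometric weights satisfy

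$$
w_{t'}-w_{t''}=(1-\delta)\sum_{t'\le t<t''}w_t\ \ge\ (1-\delta)\sum_{t'<t\le t''}w_t.
$$

In (3), keep only the summand for the boundary of $I_j$, and apply (4). This gives $\mathrm{loss}_t(j)\ge(1-\delta)\,\mathrm{dist}_j(t)/(8k)$. Stiffness follows from $1-\delta=\lambda w_1\ge\lambda w_t$.

Now let $\ell=\max\{1,\lfloor H/k\rfloor\}$. Then $\ell\ge H/(2k)$ and $k\ell\le\max\{k,H\}\le L$. Give $\ell$ steps to each of the first $k-1$ windows and the remaining steps to the last. Since $H-1\le\delta/(1-\delta)$, we have $\delta^{H-1}\ge1/e$. Consequently,

$$
W\ge\frac{\ell\,\delta^{k\ell-1}}H\ge\frac{\delta^{k+H-1}}{2k}\ge\frac{\delta^k}{2ek}.
$$

Since $k<k_n$, we have $u>k\delta^{-k}$. By (9), $n\lambda W^2\ge\sqrt{Akn}/(4e^2)$. Theorem 1 completes the proof. □

## 5 A Learning Algorithm for the Discounted S-MAB Problem

### 5.1 Reduction to Blocks

Partition the steps into consecutive *blocks* $\mathcal B_1=\{1\},\mathcal B_2,\dots,\mathcal B_S$. Block $j$ has weight $v_j=\sum_{t\in\mathcal B_j}w_t$, and filling it with action $a$ costs $\kappa_j(a)=|\mathcal B_j|c_a$.

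The candidates for block 1 are the actions in $\mathcal A$, and for the other blocks they are the actions in $\mathcal A\cup\{0\}$. A candidate whose cost $\kappa_j$ exceeds that of the cheapest candidate by more than $v_j$ is never best for the block. Delete such candidates and call the remaining set $\mathcal A_j$.

A *plan* is an element $x\in\prod_j\mathcal A_j$. Put $d=A+1$ and $\phi(x)=\sum_jv_j\mathbf e_{x_j}\in\mathbb R^d$, where $\mathbf e_a$ is the coordinate vector of action $a$. For any table $D=(D_j(a))_{j\le S,\,a\in\mathcal A_j}$, write $D(x)=\sum_jD_j(x_j)$. The value of plan $x$ is $\langle\phi(x),\mu\rangle-\kappa(x)$. Let $x^*$ be a best plan, and define the gaps

$$
\Delta_j(a)=v_j(\mu_{x_j^*}-\mu_a)-\kappa_j(x_j^*)+\kappa_j(a)\in[0,2v_j].
$$

A plan may put $0$ before a real action, which the S-MAB does not permit. The next lemma removes this obstacle.

**Lemma 1.** *Every plan $x$ can be executed, without knowing $\mu$, by a random legal sequence whose mean reward is $\langle\phi(x),\mu\rangle$ and whose expected cost is at most $\kappa(x)$.*

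*Proof.* Represent the steps, in order, by subintervals of $[0,1)$ of lengths $w_t$. Label each point with the action that $x$ assigns to its block. Remove the points labeled $0$, slide the others to the left, and label the vacated right end $0$. At step $t$, take the label of a uniformly random point of its interval.

The first action is not $0$, and a $0$ is followed only by $0$'s, so the sequence is legal. Each action keeps its expected weight. The expected cost is $\int_0^1c_{\mathrm{label}(z)}/w(z)\,dz$, where $w(z)$ is the length of the interval containing $z$. Before sliding, this integral equals $\kappa(x)$. Sliding does not increase it, because $w(z)$ is nonincreasing. □

**Lemma 2.** *The value of $x^*$ is at least $V^*-\mathrm{Err}$, where*

$$
\mathrm{Err}=\max_j\sum_{t\in\mathcal B_j}\big(w_t-w_{\max\mathcal B_j}\big).
$$

*Proof.* Let $2\le t\le t'$. Since $a_{t'}^*$ is optimal at step $t'$, using it at step $t$ loses at most $(w_t-w_{t'})(\mu_{a_t^*}-\mu_{a_{t'}^*})$. The loss is nonnegative, and equal weights give equal actions. Hence $\mu_{a_t^*}$ is nonincreasing for $t\ge2$.

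Fill each block with the benchmark's action at its last step. Block 1 loses nothing. Every other block loses at most $\mathrm{Err}$ times the decrease of $\mu_{a_t^*}$ within it, and these decreases sum to at most 1. Deleting candidates did not lower the best value of any block, so $x^*$ does at least as well. □

### 5.2 Capped Design Elimination

Let $s=\min\{S,d\}$, so that a plan contains at most $s$ distinct actions. Our algorithm, *Capped Design Elimination* (CDE), keeps an incumbent plan $b$ and a penalty table $D$ with $0\le D_j(a)\le2v_j$ and $D_j(b_j)=0$. A plan $x$ *tests* action $a$ if $x_j=a\ne b_j$ for some $j$. Let $\mathcal X(U)$ be the set of plans that test only actions in $U$.

CDE runs in phases with accuracy $\epsilon=1/2,1/4,\dots$. Each phase has levels $r=0,\dots,r_*$, where $d_r=d2^{-r}$ and $r_*$ is the least $r\ge0$ with $d_r\le8s$. Note that $d_r\ge s$ at every level. The parameters are

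$$
\alpha_r=\frac18\Big(\frac34\Big)^r,\qquad \gamma_r=\frac\epsilon s\Big(\frac9{16}\Big)^r,\qquad N_r=\Big\lceil\frac{4d_r}{\epsilon\gamma_r}\Big\rceil,\qquad \pi_r=\min\Big\{1,\frac{8s}{d_r}\Big\}.
$$

For $r<r_*$, set $q_r=\lceil4sN_r/d_r\rceil$ and $\nu_r=\lfloor d_r/(4s)\rfloor$. At the last level, set $q_{r_*}=\infty$ and $\nu_{r_*}=1$.

> **Figure 1: Pseudocode for CDE.**
>
> Start with any plan $b$ and $D=0$. In each phase, set $\mathcal S_0=\mathcal A\cup\{0\}$ and do the following for $r=0,\dots,r_*$.
>
> 1. Consider all lists $x^1,\dots,x^{N_r}\in\mathcal X(\mathcal S_r)$ in which each action is tested by at most $q_r$ entries. Choose one that maximizes $\log\det\Sigma-\gamma_r\sum_iD(x^i)$, where $\Sigma=I/d+\sum_i\phi(x^i)\phi(x^i)^\top$.
> 2. Execute the plans independently as in Lemma 1, observe the rewards $Y_i$, and set $\hat\mu=\Sigma^{-1}\sum_i\phi(x^i)Y_i$.
> 3. Let $U_r$ consist of the actions in $\mathcal S_r$ tested by fewer than $q_r$ entries. For $a\in U_r\cap\mathcal A_j$, set $G_j^r(a)=v_j(\hat\mu_{b_j}-\hat\mu_a)-\kappa_j(b_j)+\kappa_j(a)$.
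> 4. For each block $j$, shortlist the $\nu_r$ actions of $U_r\cap\mathcal A_j$ with the smallest scores $G_j^r(a)+D_j(a)$, or all of them if there are fewer. Let $\mathcal S_{r+1}$ be the union of the shortlists and $\mathcal S_r\setminus U_r$.
>
> At the end of the phase, let $b'_j$ be the action shortlisted for block $j$ at level $r_*$. Let $r(a)$ be the first level with $a\in U_r$. Set $D'_j(b'_j)=0$ and, for $a\ne b'_j$,
> $$D'_j(a)=\min\big\{2v_j,\ \big(G_j^{r(a)}(a)+D_j(a)/8\big)_+\big\}.$$
> Continue with $(b',D')$ in place of $(b,D)$.

The algorithm is well defined. The list that repeats $b$ is always feasible, and $\mathcal S_r\cap\mathcal A_j$ never becomes empty. Every action remains in $\mathcal S_r$ until it first belongs to $U_r$, which happens at level $r_*$ at the latest.

### 5.3 Regret Bound for CDE

**Lemma 3.** *At every level the following hold.*

*(i) $|\mathcal S_r|\le d_r$, $1/\nu_r\le\pi_r$, and each action is tested by at most a fraction $\pi_r$ of the list.*

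*(ii) $\sum_iD(x^i)\le\epsilon N_r$.*

*(iii) $\|\phi(x)-\phi(b)\|_{\Sigma^{-1}}^2\le8\gamma_r(D(x)+2\epsilon)$ for all $x\in\mathcal X(U_r)$.*

*Proof.* If $r<r_*$, then $d>8s$ and hence $s=S$. The shortlists contain at most $s\nu_r\le d_r/4$ actions, and $|\mathcal S_r\setminus U_r|\le sN_r/q_r\le d_r/4$. Thus $|\mathcal S_{r+1}|\le d_{r+1}$. The rest of (i) holds because rounding changes $q_r$ and $\nu_r$ by a factor of at most 2, and $\pi_{r_*}=1$.

Write $\tau(x)=\|\phi(x)\|_{\Sigma^{-1}}^2$ and $\tau_i=\tau(x^i)<1$. The vectors $\phi(x^i)$ span a space of dimension at most $d_r+s$, so

$$
\sum_i\tau_i\le2d_r\le\epsilon\gamma_rN_r/2.
$$

Replacing $x^i$ by any $x\in\mathcal X(U_r)$ keeps the list feasible. By the matrix determinant lemma, it multiplies $\det\Sigma$ by at least $(1-\tau_i)(1+\tau(x))$. Optimality of the list gives

$$
\log(1+\tau(x))+\gamma_rD(x^i)\le\gamma_rD(x)-\log(1-\tau_i). \tag{10}
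$$

Taking $x=b$ shows that $\gamma_rD(x^i)\le2\tau_i$ when $\tau_i\le1/2$. The same inequality holds when $\tau_i>1/2$, because $\gamma_r\le1/2$ and $D(x^i)\le2$. Summing over $i$ proves (ii).

Next choose $i$ with $\tau_i\le\epsilon\gamma_r/2$. Then (10) gives $\log(1+\tau(x))\le\gamma_r(D(x)+\epsilon)\le2$, and hence $\tau(x)\le4\gamma_r(D(x)+\epsilon)$. Applying this to both $x$ and $b$ proves (iii). □

Let $\xi=\hat\mu-\mu$ be the estimation error at level $r$, and put $\Xi_j^r(a)=v_j(\xi_a-\xi_{b_j})$. Then

$$
G_j^r(a)=\Delta_j(a)-\Delta_j(b_j)-\Xi_j^r(a). \tag{11}
$$

Define the *excess error* by $f_j^r(a)=(|\Xi_j^r(a)|-\alpha_rD_j(a))_+$ for $a\in U_r$, and $f_j^r(a)=0$ otherwise. For a nonnegative table $f$ and a set $T$ of actions, write

$$
\|f\|_T=\sum_j\max_{a\in T\cap\mathcal A_j}f_j(a),
$$

where an empty maximum is zero.

**Lemma 4.** *Conditionally on the history before level $r$, every fixed set $T$ satisfies*

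$$
\mathrm E\|f^r\|_T\le C\epsilon\,(3/4)^r\log(e+|T|/s).
$$

*Proof.* In each block with a positive maximum, choose a maximizing action. Separate these blocks by the sign of $\Xi_j^r$, and complete each part to a plan using $b$. This shows that

$$
\|f^r\|_T\le2\max_{x\in\mathcal X(T\cap U_r)}\big(|\langle\phi(x)-\phi(b),\xi\rangle|-\alpha_rD(x)\big).
$$

Each vector $\phi(x)-\phi(b)$ in this maximum is supported on the actions of $b$ together with $\min\{s,|T|\}$ actions of $T$. This gives at most $(e+e|T|/s)^s$ coordinate subspaces, each of dimension at most $2s$. Let $Q$ be the supremum of $\langle z,\xi\rangle^2$ over all $z$ in these subspaces with $\|z\|_{\Sigma^{-1}}\le1$. For such $z$,

$$
\langle z,\xi\rangle=\sum_i\big(z^\top\Sigma^{-1}\phi(x^i)\big)(Y_i-\mathrm EY_i)-z^\top\Sigma^{-1}\mu/d.
$$

The last term has absolute value at most 1, since $\Sigma\succeq I/d$ and $\|\mu\|_2^2\le d$. The squares of the coefficients in the sum add up to at most 1. By Hoeffding's inequality, the sum exceeds $y$ in absolute value with probability at most $2e^{-2y^2}$.

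The unit ball of each subspace has a $1/2$-net with at most $5^{2s}$ points. The supremum of a linear form over the ball is at most twice its maximum over the net. A union bound and integration of the tail give $\mathrm EQ\le Cs\log(e+|T|/s)$.

Finally, by Lemma 3(iii),

$$
|\langle\phi(x)-\phi(b),\xi\rangle|\le\sqrt{8\gamma_rQ\,(D(x)+2\epsilon)}\le\alpha_r(D(x)+2\epsilon)+2\gamma_rQ/\alpha_r.
$$

The lemma follows from $\gamma_r/\alpha_r=8(3/4)^r\epsilon/s$. □

The next lemma extends this bound to actions chosen after seeing the data, provided that the choice is spread out. This is the purpose of the caps $q_r$.

**Lemma 5.** *Fix levels $r,r'$ and a phase of accuracy $\epsilon$. Let $p_j(a)\in[0,\pi_r]$ be random numbers, depending arbitrarily on the data, with $\sum_ap_j(a)\le1$ for every $j$. Then the excess error at level $r'$ of that phase satisfies*

$$
\mathrm E\sum_{j,a}p_j(a)f_j^{r'}(a)\le C\epsilon\,(3/4)^{r'}(r+1).
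$$

*Proof.* Let $T$ contain each action independently with probability $\pi_r$, independently of the data. For any set $E\subseteq\mathcal A_j$,

$$
\sum_{a\in E}p_j(a)\le\min\{1,\pi_r|E|\}\le2\,\mathrm P_T(T\cap E\ne\emptyset).
$$

Apply this to $E=\{a:f_j^{r'}(a)>y\}$, integrate over $y>0$, and sum over $j$. For every realization of the data, we obtain

$$
\sum_{j,a}p_j(a)f_j^{r'}(a)\le2\,\mathrm E_T\|f^{r'}\|_T.
$$

Now use Lemma 4, Jensen's inequality and $\mathrm E|T|\le2^{r+3}s$. □

**Theorem 3.** *For every nonincreasing discount sequence and every partition into $S$ blocks as in Section 5.1, CDE satisfies*

$$
R(n)\le n\,\mathrm{Err}+C\sqrt{An\min\{A,S\}}.
$$

*Proof.* Let $x^{(\rho)}$ be the plan executed in round $\rho$. By Lemmas 1 and 2, it suffices to show that $\mathrm E\sum_{\rho\le n}\Delta(x^{(\rho)})\le C\sqrt{dsn}$. Fix a phase of accuracy $\epsilon$, and let $\bar f=\sum_rf^r$.

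*The penalties.* We have $|\Xi_j^{r(a)}(a)|\le D_j(a)/8+\bar f_j(a)$. By (11) and the update rule,

$$
\Delta_j(a)\le D'_j(a)+\Delta_j(b_j)+\bar f_j(a)\qquad(a\ne b'_j). \tag{12}
$$

If the update is clipped at $2v_j$, this holds because $\Delta_j(a)\le2v_j$. Since $\Delta_j(x_j^*)=0$, we also have

$$
D'_j(x_j^*)\le D_j(x_j^*)/4+\bar f_j(x_j^*).
$$

Apply Lemma 4 to the set of actions in $x^*$. It gives $\mathrm ED'(x^*)\le\mathrm ED(x^*)/4+C_1\epsilon$ for an absolute constant $C_1$. Initially $D=0$, and $\epsilon$ halves after each phase. By induction, in every phase,

$$
\mathrm ED(x^*)\le4C_1\epsilon. \tag{13}
$$

*The new incumbent.* Let $\Gamma=\Delta+D$. For $r\le r_*$, let $z_j^r$ minimize $\Gamma_j$ over $\mathcal S_r\cap\mathcal A_j$, and put $z^{r_*+1}=b'$. We claim that

$$
(1-\alpha_r)\Gamma_j(z_j^{r+1})\le(1+\alpha_r)\Gamma_j(z_j^r)+f_j^r(z_j^r)+\sum_ap_j(a)f_j^r(a), \tag{14}
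$$

where $p_j$ is either zero or uniform on $\nu_r$ actions.

If $r<r_*$ and $z_j^r\in\mathcal S_{r+1}$, then (14) holds with $p_j=0$. Otherwise $z_j^r\in U_r$, and the shortlist of block $j$ has exactly $\nu_r$ members, none with a larger score than $z_j^r$. By (11), each member $a$ satisfies

$$
\Gamma_j(a)\le\Gamma_j(z_j^r)+|\Xi_j^r(a)|+|\Xi_j^r(z_j^r)|.
$$

On $U_r$ we have $|\Xi_j^r|\le\alpha_r\Gamma_j+f_j^r$. Also $\Gamma_j(z_j^{r+1})\le\Gamma_j(a)$. Averaging over the shortlist proves (14).

The plan $z^r$ is determined before level $r$ and contains at most $s$ actions. Summing (14) over $j$ and applying Lemmas 3(i), 4 and 5 gives

$$
(1-\alpha_r)\,\mathrm E\Gamma(z^{r+1})\le(1+\alpha_r)\,\mathrm E\Gamma(z^r)+C\epsilon\,(3/4)^r(r+1).
$$

The product $\prod_r(1+\alpha_r)/(1-\alpha_r)$ is bounded by an absolute constant, and $\Gamma(z^0)\le D(x^*)$. By (13), $\mathrm E\Delta(b')\le C\epsilon$. The same bound for the previous phase gives $\mathrm E\Delta(b)\le C\epsilon$. In the first phase this holds because $\Delta(b)\le2$.

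*The executed plans.* Consider the list at level $r$ of the next phase. For $a\ne b'_j$, let $p_j(a)$ be the fraction of its plans that put $a$ in block $j$, and set $p_j(b'_j)=0$. By (12) and Lemma 3(ii), the average gap of the list is at most

$$
\Delta(b')+\Delta(b)+\epsilon/2+\sum_{j,a}p_j(a)\bar f_j(a).
$$

By Lemmas 3(i) and 5, this has expectation at most $C\epsilon(r+1)$. A bound of this form is trivial for the first phase.

In a phase of accuracy $\epsilon$ we have $N_r\le8(8/9)^rds/\epsilon^2$. The expected total gap of the phase is therefore at most $Cds/\epsilon$. Its length is deterministic and lies between $4ds/\epsilon^2$ and $Cds/\epsilon^2$.

If round $n$ lies in the first phase, then $n\le Cds$ and the total gap is at most $2n\le C\sqrt{dsn}$. Otherwise, let $\epsilon$ be the accuracy of the phase containing round $n$. The preceding phase was completed, so $ds/\epsilon^2\le n$. Gaps are nonnegative, so we may count the last phase in full. The expected total is at most $Cds/\epsilon\le C\sqrt{dsn}$. □

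**Theorem 4.** *Under geometric discounting, for all $\delta\in(0,1)$, $L\ge1$ and $n\ge A\ge2$, we have $R^*(n)=\Theta(\sqrt{AKn})$ with absolute constants.*

*Proof.* The lower bound is Theorem 2. If every step is its own block, then $\mathrm{Err}=0$, and Theorem 3 gives $C\sqrt{An\min\{A,L\}}$. It remains to obtain $C\sqrt{Ak_nn}$.

Let $k=3k_n$. We may assume that $L>k$. Make each of the first $k$ steps its own block. Put $\omega_t=\delta^{(t-1)/2}$, divide $[\omega_L,\omega_{k+1}]$ into $k$ equal cells, and group the remaining steps by the cell containing $\omega_t$. There are at most $2k$ blocks, and each cell has length at most $g=\delta^{k/2}\lambda/k$.

For a block with first step $t'$ and last step $t''$,

$$
\sum_{t=t'}^{t''}(w_t-w_{t''})\le\frac{2g}H\sum_{t=t'}^{t''-1}\omega_t=\frac{2g\,(\omega_{t'}-\omega_{t''})}{H(1-\sqrt\delta)}\le\frac{4g^2}{H(1-\delta)}=\frac{4\lambda\delta^k}{k^2}.
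$$

By (9) and $u\le k_n\delta^{-k_n}$,

$$
n\,\mathrm{Err}\le4\sqrt{Akn}\,(u/k)^{5/2}\delta^k\le4\sqrt{Akn}.
$$

Theorem 3 completes the proof. □

## 6 Illustrative Results

We first evaluate (2) in two regimes.

**Corollary 1.** *Consider geometric discounting with $n\ge A\ge2$.*

*(i) For all $\delta$ and $L$, $R^*(n)=O(\min\{A^{2/5}n^{3/5},A\sqrt n\})$. This order is attained whenever $L\ge1/(1-\delta)\ge\min\{A,(n/A)^{1/5}\}$.*

*(ii) For fixed $\delta$ and $L\ge A$, $R^*(n)=\Theta\big(\sqrt{An\min\{A,\log(2n/A)\}}\big)$, with constants depending only on $\delta$.*

*Proof.* Let $z=\min\{A,(n/A)^{1/5}\}$. Since $k_n\le\lceil u\rceil$, we have $K\le2z$, which gives the upper bound in (i).

Now suppose that $L\ge1/(1-\delta)\ge z$. We show that $K\ge cz$. If $\delta<1/2$, then $z<2$ and this is immediate. Otherwise, either $k_n>1/(1-\delta)\ge z$, or $\delta^{k_n}\ge1/4$ and hence $k_n\ge u/4$. Since $\lambda\ge1-1/e$, both cases give $K\ge cz$.

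For (ii), we have $1-\delta\le\lambda\le1$, so (1) shows that $k_n$ is of order $\log(2n/A)$. □

For example, take $L\ge1/(1-\delta)\ge A$. Reaching a small average regret $\varepsilon$ then takes $\Theta(\min\{A/\varepsilon^{5/2},A^2/\varepsilon^2\})$ rounds. In contrast, $O(A\varepsilon^{-2}\log A)$ rounds suffice to identify an $\varepsilon$-optimal sequence with constant probability, by estimating each mean separately. Such rounds are informative, but they are too costly for a learner that must keep its regret low.

The exponent $3/5$ depends on the shape of the discount sequence.

**Theorem 5.** *Let $n\ge A\ge2$ and $z=\min\{A,(n/A)^{1/3}\}$. For every nonincreasing discount sequence,*

$$
R^*(n)=O\big(\sqrt{Azn}\big)=O\big(\min\{A^{1/3}n^{2/3},A\sqrt n\}\big).
$$

*This order is attained for hyperbolic discounting, $\beta_t=1/t$, whenever $\log L\ge z$.*

*Proof.* Singleton blocks give $O(A\sqrt n)$. Next let $k=\lceil(n/A)^{1/3}\rceil$. Group the steps by the value of $\lfloor k(w_1+\dots+w_{t-1})\rfloor$, and split off step 1. This gives at most $k+1$ blocks with $\mathrm{Err}\le1/k$, so Theorem 3 yields $O(A^{1/3}n^{2/3})$.

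For the lower bound, (8) covers $z<4$. Otherwise let $k=\lfloor z/2\rfloor$. Then $H\ge\log L\ge2k$, so every step has weight at most $1/(2k)$. Let $t_j$ be the first step at which the cumulative weight reaches $j/k$. Every window then has weight between $1/(2k)$ and $3/(2k)$.

We bound the summands of (3) using (4). If $t\le t_r$, let $\omega$ be the weight of the steps of $I_r$ that are at least $t$. Then $H\omega\le(t_r+1-t)/t$, so

$$
w_t-y_r\ge\frac{w_t}2\Big(1-\frac t{t_r+1}\Big)\ge\frac{w_t}4\min\{1,H\omega\}\ge\frac{w_tk\omega}8.
$$

If $t>t_r$, let $\omega$ be the weight of the steps of $I_{r+1}$ that are at most $t$. Then $H\omega\le(t-t_r)/t_r$, so

$$
y_r-w_t\ge\frac{w_t}2\cdot\frac{t-t_r}{t_r}\ge w_tk\omega.
$$

In either case of (3), the weights $\omega$ add up to $\mathrm{dist}_j(t)$. The partition is therefore $1/32$-stiff. Theorem 1 gives $R^*(n)\ge c\min\{\sqrt{Akn},n/k\}=c\sqrt{Akn}$, because $k^3\le n/A$. □

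| Setting | Order of the minimax regret |
|---|---|
| No costs [2, 4] | $\sqrt{An}$ |
| Geometric, fixed $\delta$, $L\ge A$ | $\sqrt{An\min\{A,\log(2n/A)\}}$ |
| Geometric, $L\ge1/(1-\delta)\ge A$ | $\min\{A^{2/5}n^{3/5},A\sqrt n\}$ |
| Hyperbolic, $\log L\ge A$ | $\min\{A^{1/3}n^{2/3},A\sqrt n\}$ |

Table 1: Minimax regret for $n\ge A\ge2$.

## 7 Conclusion

We determined the minimax regret of discounted S-MABs with bounded rewards, known costs and feedback that depends only on the action. The BF benchmark is optimal on this class and depends on only $A$ unknown means. Even so, known costs can make the regret larger than that of an ordinary bandit by a factor of order $\sqrt A$. Our rates are worst-case over the cost vector, and the rate for each individual cost vector remains open. It is also open whether the same rates can be attained without logarithmic factors in polynomial time, since CDE optimizes over exponentially many lists of plans.
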